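# A SHORT PROOF OF POSTERIOR CONCENTRATION UNDER MISSPECIFICATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider i.i.d. observations and a regular, possibly misspecified model with parameter in $\mathbb R^d$. Abraham and Cadre showed that, with probability tending to one, the posterior mass farther than $C\sqrt{\log n/n}$ from the maximum likelihood estimate is below any prescribed power of $1/n$ when $C$ is large enough. We give a short proof that uses only part of their hypotheses: continuity and identifiability on a compactification of the parameter space, second order regularity near one point, consistency of the estimate, and a lower bound on the prior mass around it. Distant parameters are ruled out by planting a few observations in the sample. This step needs no uniform law of large numbers and no integrability of the log-likelihood.

## 1. Introduction

Consider independent observations $x_1,x_2,\dots$ with law $Q$ on a measurable space $\mathcal X$, a family of densities $\{h_\sigma,\ \sigma\in\Theta\}$ with $\Theta\subset\mathbb R^d$, and a prior probability $\pi$ on $\Theta$. No member of the family need be the density of $Q$. We write $\theta_n$ for a maximum likelihood estimate, which is assumed to converge to a point $\theta$.

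The study of the posterior in this situation goes back to Berk (1966). Abraham and Cadre, in the paper cited below as AC, adapted the arguments of Strasser (1976) to show that in regular models it concentrates at a polynomial rate on balls of center $\theta_n$ and radius of order $\sqrt{\log n/n}$. This is Theorem 2 of AC. Its proof goes through an exponential concentration theorem and four lemmas, and calls three times on the uniform law of large numbers of Jennrich (1969). As always with Laplace's method, one has to show that the likelihood is negligible far from $\theta$. AC do this by the method of Wald (1949), which rests on integrable bounds for the log-likelihood throughout the parameter space. Later treatments rely on tests (Kleijn and van der Vaart, 2012), on separation or convexity hypotheses (Miller, 2021), or on log-concavity (Brunel, 2026).

We observe that this work can be skipped, because AC already assume that $\theta_n$ is consistent. The estimate does at least as well as every distant parameter, and all that is missing is a margin. To create one near a point $\tau\ne\theta$, replace a few observations, chosen at random, by observations that favor $\theta$ over $\tau$. The estimate computed from the untouched observations is still close to $\theta$. It now beats every parameter near $\tau$ by an amount proportional to the number of replacements. Since a random replacement of $o(\sqrt n)$ observations is asymptotically invisible in total variation, the original sample has such a margin too. One Taylor expansion then finishes the proof.

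The replacement device is borrowed from lower bounds on fluctuations; see Rhee (1991) and Chatterjee (2019, Sections 1.3 and 2.1). The closest statistical result we know is that of Strasser (1981), who passes from consistency of maximum likelihood to consistency of Bayes estimates through the criterion of Perlman (1972) for approximate maximizers. Walker and Hjort (2001) also use the maximum likelihood estimate to bound a posterior, and Wang (1985) compares distant parameters with points near $\theta$ rather than with $\theta$ itself. The local part of our argument is the classical method of Laplace. What we have not seen elsewhere is Theorem 1 below, which obtains the margin from consistency of the exact maximizer.

Section 2 lists the hypotheses and checks that they follow from those of AC. Section 3 proves the margin (Theorem 1) and the main result (Theorem 2). Section 4 shows that the same tools give Theorem 3 of AC on posterior expectations. The exponential bound in Theorem 1 of AC is bypassed, and we do not reprove it.

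## 2. Notation and hypotheses

We write $Q(g)=\int g\,dQ$. The symbol $|\cdot|$ denotes the Euclidean norm or the associated operator norm, and $\|\cdot\|$ the maximum norm. Let $\bar\Theta$ be the closure of $\Theta$ in a compact metric space containing it, for instance the usual closure when $\Theta$ is bounded. Put $f_\sigma=-\log h_\sigma$, and let primes denote derivatives in $\sigma$.

The estimate $\theta_n\in\Theta$ is a measurable function of $(x_1,\dots,x_n)$ that minimizes
$$L_n(\sigma)=\sum_{i=1}^n f_\sigma(x_i)$$
over $\Theta$. As in AC, its existence is taken for granted. Unlike AC, we make use of the fact that it is a global minimizer and not merely a critical point.

Fix an interior point $\theta$ of $\Theta$. The hypotheses on the model and on the estimate are the following.

**H1** For every $x$, the map $\sigma\mapsto f_\sigma(x)$ is defined and continuous on $\bar\Theta$, infinite values being allowed, and it is finite at $\theta$.

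**H2** For every $\tau\in\bar\Theta\setminus\{\theta\}$, $\ Q\{f_\tau>f_\theta\}>0$.

**H3** On some ball $B_0\subset\Theta$ centered at $\theta$, the maps $\sigma\mapsto f_\sigma(x)$ are twice continuously differentiable and $\sup_{\sigma\in B_0}|f''_\sigma|$ is $Q$-integrable. The matrix $A=Q(f''_\theta)$ is positive definite.

**H4** $\theta_n\to\theta$ almost surely.

For the prior, let $V_n=\{\sigma\in\Theta:\|\sigma-\theta_n\|\le n^{-1/2}\}$.

**H5** Near $\theta$, $\pi$ has a Lebesgue density $p$ which is continuous and positive at $\theta$.

**H6** For some $t>0$, $\ \liminf_n n^t\pi(V_n)>0$ almost surely.

Under H4 and H5, the set $V_n$ is eventually a cube of volume $2^dn^{-d/2}$ on which $p\ge p(\theta)/2$. Hence H6 holds with $t=d/2$.

All of these are implied by assumptions 1)–4) of AC:

- H1 is contained in their 1c).
- Their 1b) states that $Q(f_\theta)<Q(f_\tau)$ for $\tau\in\bar\Theta\setminus\{\theta\}$. This excludes $f_\tau\le f_\theta$ almost surely, and so gives H2.
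- H3 is the part of their 1c), 1d) and 1e) that concerns the point $\theta$.
- H4 follows from their 2), while H5 and H6 are their 3) and 4).

We use neither the convexity of $\Theta$ nor their assumption 1a) on local integrable bounds for $f_\sigma$. AC also introduce the matrix $I_\theta=A^{-1}Q(f'_\theta f_\theta'^{\,T})A^{-1}$, which is positive definite by their 1e). Here $I_\theta$ may be any symmetric positive definite matrix.

Finally, set $\ell_n=L_n-L_n(\theta_n)\ge0$. The posterior distribution is
$$\pi_n(S)=\frac1{D_n}\int_S e^{-\ell_n}\,d\pi,\qquad D_n=\int_\Theta e^{-\ell_n}\,d\pi .$$
Under H1, H4 and H6 we have $D_n>0$, since $\ell_n$ is finite near $\theta$ and $\pi$ charges every neighborhood of $\theta$. By continuity, all infima and suprema over parameters below can be restricted to countable sets, so they are measurable.

## 3. Concentration of the posterior distribution

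### 3.1 The likelihood outside a fixed neighborhood

**Theorem 1** *Assume H1, H2 and H4. Let $B$ be a neighborhood of $\theta$, and let $b_n\to\infty$ with $b_n=o(\sqrt n)$. Then*
$$Q^{\otimes n}\Big(\inf_{\Theta\setminus B}\ell_n<b_n\Big)\to0 .$$

We first record a standard bound on the effect of contaminating a sample.

**Lemma 1** *Let $Q(G)>0$, $0\le\varepsilon\le1$ and $R=(1-\varepsilon)Q+\varepsilon Q(\cdot\,|\,G)$. For every measurable $E\subset\mathcal X^n$,*
$$|R^{\otimes n}(E)-Q^{\otimes n}(E)|^2\le e^{n\varepsilon^2/Q(G)}-1 .$$

**Proof** The density $w=1+\varepsilon(1_G/Q(G)-1)$ of $R$ with respect to $Q$ satisfies $Q(w^2)\le1+\varepsilon^2/Q(G)$. By the Cauchy–Schwarz inequality, the left side is at most the variance of $\prod_i w(x_i)$ under $Q^{\otimes n}$, which equals $Q(w^2)^n-1$. $\square$

**Proof of Theorem 1** The closure of $\Theta\setminus B$ in $\bar\Theta$ is compact and does not contain $\theta$. It therefore suffices to find, for each $\tau\in\bar\Theta\setminus\{\theta\}$, a neighborhood $U$ of $\tau$ such that the event $E_n=\{\inf_{U\cap\Theta}\ell_n<b_n\}$ satisfies $Q^{\otimes n}(E_n)\to0$.

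If $f_\tau(x)>f_\theta(x)$, then by H1 there is an integer $j$ such that $f_\sigma(x)\ge f_s(x)+1/j$ whenever $\sigma$ and $s$ are within $1/j$ of $\tau$ and $\theta$ respectively. By H2, a single $j$ serves for all $x$ in a set $G$ with $Q(G)>0$. We thus have $\delta>0$ and neighborhoods $U$ of $\tau$ and $U'$ of $\theta$ such that
$$f_\sigma(x)\ge f_s(x)+\delta\qquad\text{for all } x\in G,\ \sigma\in U,\ s\in U'. \tag{1}$$

Let $\varepsilon=2b_n/(\delta n)$, which is less than $1$ for large $n$. Mark each index $i\le n$ independently with probability $\varepsilon$. Then draw the $y_i$ independently, from $Q(\cdot\,|\,G)$ if $i$ is marked and from $Q$ otherwise. The sample $y=(y_1,\dots,y_n)$ has the law $R^{\otimes n}$ of Lemma 1, and $n\varepsilon^2\to0$. So it is enough to show that $\mathbb P(y\in E_n)\to0$.

The number $m$ of marks is binomial with mean $2b_n/\delta$. By Chebyshev's inequality, $b_n/\delta\le m\le n/2$ with probability tending to one. Given the marks, the unmarked observations form a $Q$-sample of size $n-m$. Let $s$ be their maximum likelihood estimate. By H4,
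$$\mathbb P(s\notin U',\ m\le n/2)\le\sup_{j\ge n/2}Q^{\otimes j}(\theta_j\notin U')\to0 .$$

Suppose now that $s\in U'$ and $m\ge b_n/\delta$, and let $\sigma\in U\cap\Theta$. Using the optimality of $s$ for the unmarked observations and (1) for the marked ones, we get
$$\sum_{i=1}^n f_\sigma(y_i)\ \ge\ \sum_{i=1}^n f_s(y_i)+\delta m\ \ge\ \min_{s'\in\Theta}\sum_{i=1}^n f_{s'}(y_i)+b_n .$$
This says that $y\notin E_n$. $\square$

### 3.2 Concentration around the maximum likelihood estimate

Following AC, put
$$T(\sigma)=\sqrt n\,I_\theta^{-1/2}(\sigma-\theta_n),\qquad W_n^k=\big\{\sigma\in\Theta:\|T(\sigma)\|\le\sqrt{k\log n}\big\}.$$
Let $a$ and $\mu$ be the smallest eigenvalues of $A$ and $I_\theta$ respectively.

**Theorem 2** *Assume H1–H4, and either H6 or H5 (in which case take $t=d/2$). Then, for all $r,c>0$ and every $k>4(r+t)/(a\mu)$,*
$$Q^{\otimes n}\big(\pi_n(\Theta\setminus W_n^k)>cn^{-r}\big)\to0 .$$

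In view of Section 2, this contains Theorem 2 of AC. Apart from Theorem 1, the proof needs only the usual quadratic approximation.

**Lemma 2** *Assume H3 and H4, and let $\gamma>0$. For every sufficiently small open ball $B$ centered at $\theta$, almost surely for $n$ large,*
$$\Big|\ell_n(\sigma)-\frac n2(\sigma-\theta_n)^TA(\sigma-\theta_n)\Big|\le\gamma n|\sigma-\theta_n|^2\qquad\text{for all }\sigma\in B .$$

**Proof** Let $\omega=\sup_{s\in B}|f''_s-f''_\theta|$. By H3 and dominated convergence, $Q(\omega)\le\gamma$ when $B$ is small enough. The ordinary strong law of large numbers then gives, almost surely for $n$ large,
$$\sup_{s\in B}\Big|\frac1nL_n''(s)-A\Big|\le\Big|\frac1n\sum_{i=1}^nf''_\theta(x_i)-A\Big|+\frac1n\sum_{i=1}^n\omega(x_i)\le2\gamma .$$
For $n$ large we also have $\theta_n\in B$, hence $L_n'(\theta_n)=0$. Apply Taylor's formula on the segment from $\theta_n$ to $\sigma$. $\square$

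**Proof of Theorem 2** Let $K=a\mu k/4$, so that $K>r+t$. Take $B$ from Lemma 2 with $\gamma=a/4$. Almost surely for $n$ large, we have $V_n\subset B$ and
$$\frac a4\,n|\sigma-\theta_n|^2\le\ell_n(\sigma)\le|A|\,n|\sigma-\theta_n|^2\qquad\text{for all }\sigma\in B. \tag{2}$$
The upper bound gives $\ell_n\le d|A|$ on $V_n$, so $D_n\ge e^{-d|A|}\pi(V_n)$.

If $\sigma\notin W_n^k$, then $n|\sigma-\theta_n|^2\ge\mu\|T(\sigma)\|^2>\mu k\log n$. The lower bound in (2) therefore gives $\ell_n\ge K\log n$ on $B\setminus W_n^k$. By Theorem 1 with $b_n=K\log n$, the same inequality holds on $\Theta\setminus B$ with probability tending to one.

Thus, with probability tending to one, $e^{-\ell_n}\le n^{-K}$ on all of $\Theta\setminus W_n^k$, and
$$n^r\,\pi_n(\Theta\setminus W_n^k)\le\frac{n^{r-K}}{D_n}\le\frac{e^{d|A|}\,n^{r+t-K}}{n^t\pi(V_n)} .$$
The right side tends to $0$ almost surely by H6. $\square$

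## 4. Limits of posterior expectations

Let $F_n$ be the image of $\pi_n$ under $T$, and let $F$ be the centered normal law with covariance matrix $I_\theta^{-1/2}A^{-1}I_\theta^{-1/2}$. Put $K_n=\{v\in\mathbb R^d:\|v\|\le\sqrt{\log n}\}$. The next statement is Theorem 3 of AC, with the rescaled variable ranging over $\mathbb R^d$.

**Theorem 3** *Assume H1–H5. Let $g$ be a Borel function on $\mathbb R^d$ such that $\int|g(v)|\exp(\kappa\|I_\theta^{1/2}v\|^2)\,F(dv)<\infty$ for some $\kappa>0$. Then*
$$\int_{K_n}g\,dF_n\to\int g\,dF\qquad\text{in probability.}$$

**Proof** Put $g_0(u)=g(I_\theta^{-1/2}u)$, $\ \phi(u)=e^{-u^TAu/2}$ and $\gamma=\min(\kappa/d,\,a/4)$. The function $(1+|g_0(u)|)\,e^{\gamma|u|^2}\phi(u)$ is then Lebesgue integrable. Take $B$ from Lemma 2, small enough that $\pi$ has a bounded density $p$ on $B$. Writing $\sigma=\theta_n+u/\sqrt n$, define
$$\psi_n(u)=p(\sigma)e^{-\ell_n(\sigma)}\ \text{ if }\sigma\in B,\qquad \psi_n(u)=0\ \text{ otherwise.}$$

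Almost surely for $n$ large, $W_n^1\subset B$, and a change of variables gives
$$\int_{K_n}g\,dF_n=\frac{\int_{I_\theta^{1/2}K_n}g_0\,\psi_n\,du}{\int\psi_n\,du+n^{d/2}\int_{\Theta\setminus B}e^{-\ell_n}\,d\pi}.$$
The last term of the denominator tends to $0$ in probability, by Theorem 1 with $b_n=n^{1/4}$.

By Lemma 2, almost surely for $n$ large, $\psi_n(u)\le(\sup_Bp)\,e^{\gamma|u|^2}\phi(u)$ for all $u$. The same lemma, applied with $1/j$ in place of $\gamma$ for every integer $j\ge1$, shows together with H4 and H5 that almost surely $\psi_n\to p(\theta)\phi$ pointwise. By dominated convergence, the ratio tends in probability to
$$\frac{\int g_0\,\phi\,du}{\int\phi\,du}=\int g\,dF. \qquad\square$$
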